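\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\VV}{\mathcal V}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Rob}{\mathsf{Rob}}
\newcommand{\poly}{\mathsf{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{probdefinition}{Problem Definition}

\title{Online Polls with Random Participation:\\ A Parameterized Approximation Scheme for Robust Control on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online poll starts at one person and spreads through the friends of those who take part. De, Dey and Sanyal studied a controller who pays voters to abstain from such a poll. They asked whether approximation can remove the bounds on treewidth and on the number of candidates that their algorithms need.

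We give such an algorithm when the number $k$ of bribed voters is a parameter. It works in a more general model, where each voter takes part independently with her own probability. On every undirected network and for any number of candidates, our randomized algorithm runs in time $f(k,\eps)$ times a polynomial and respects the budget exactly. The success probability of its attack is at most $\eps$ below the best achievable probability of a \emph{robust} win. A win is robust if the lead is at least $\eps$ times the turnout, with the turnout and the rivals' votes counted at participation rates raised by a factor $1+o(1)$. The same method gives a scheme for containing an epidemic with $k$ vaccinations on any undirected network, measured against the optimum at such slightly raised rates. The main tool is a treewidth reduction theorem for random subgraphs. We also show that the guarantee for polls is W[1]-hard to achieve on directed networks, even with two candidates and four uncertain voters.
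\end{abstract}

\section{Introduction}

In an online poll the electorate is not fixed in advance. Someone posts a question, the friends who answer expose it to their own friends, and so on. One abstention can therefore remove many votes. De, Dey and Sanyal~\cite{DDS} introduced the resulting control problem, in which a controller pays voters to abstain so that a chosen candidate wins or loses. They proved it NP-hard and gave algorithms for networks of bounded treewidth, assuming few candidates in the constructive case. They asked whether approximation can avoid these restrictions.

Their formal model assumes that everybody who sees the poll and is not bribed takes part. As they point out, real polls rarely behave like this. When participation is uncertain, the participants form a random connected set, and the controller must act before this set is known. The basic question is then whether a complicated network and an uncertain turnout together protect a poll against a controller who can bribe only a few people.

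Trying all sets of $k$ voters takes time $n^{\Theta(k)}$, and the usual tools for small cuts do not directly improve on this. The network may have no small separator at all, although the subgraph of willing participants usually has many. These separators change from one run of the poll to the next. Simulating $O(k\log n)$ runs evaluates every attack accurately, but an attack can behave in $n^{\Theta(k)}$ different ways on so many runs.

We show that on undirected networks the controller can nevertheless compete, in fixed-parameter time, with every attack that has a noticeable margin and survives a vanishingly small rise in the participation rates. On directed networks the same task is W[1]-hard. Thus it matters whether the poll travels along mutual friendships or along one-way subscriptions.

\section{Related Work}

The computational study of election control goes back to Bartholdi et al.~\cite{BTT}. Bui et al.~\cite{Bui} study its approximability without a network. Imber and Kimelfeld~\cite{IK} study winning probabilities when voters attend independently, also without a network. Wilder and Vorobeychik~\cite{WV} and Castiglioni et al.~\cite{CFGL} consider random cascades that change opinions rather than the electorate.

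Limiting the set reached from a source is a central problem in epidemic control. Hayrapetyan et al.~\cite{HKPS} give bicriteria approximations for deterministic spread. The closest work on random spread is by Babay et al.~\cite{Babay}. For edge removal they obtain polynomial-time bicriteria ratios $(O(1),O(1))$ on highly connected graphs and $(O(n^{2/3}),O(n^{2/3}))$ on general graphs, and they extend some of their results to vaccination. These algorithms may exceed the budget.

For deterministic graphs, cutting off a prescribed number of vertices by $k$ vertex deletions is W[1]-hard~\cite{Marx,FGK}. Feige and Mahdian~\cite{FM} showed that random sampling gives additive approximations for balanced separators, and Anand et al.~\cite{ALLS} extended this to digraphs. Marx, O'Sullivan and Razgon~\cite{MOR} proved that the small minimal separators between two vertices lie in a part of the graph of bounded treewidth. Our decomposition is a stochastic counterpart of their theorem.

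We borrow several other ideas. Lemma~\ref{lem:leaders}(a) is the anti-isolation lemma, which is due to Marx (see~\cite{PW}). Sampling by smallest random keys is from Cohen~\cite{Cohen}, and predicting winners from samples is studied in~\cite{DB}. Raising all probabilities slightly is the sprinkling method of percolation theory~\cite{ACCFR}; Diskin et al.~\cite{Diskin} recently combined it with important separators to study isoperimetry. Our count of ``contacts'' is a variant of the boundary quantity of Duminil-Copin and Tassion~\cite{DT}. The last step of Lemma~\ref{lem:rep} is Maurey's empirical method~\cite{Pisier}.

\section{Preliminaries and problem definitions}

The network is an undirected graph $G=(V,E)$ with $n\ge3$ vertices. For $A\subseteq V$, the set $N[A]$ consists of $A$ and its neighbours, and $N(A)=N[A]\setminus A$. A set $\VV\subseteq V$ of voters contains the initiator $x$. Voter $v$ votes for the candidate $\tau(v)\in\CC$, and $n_d(H)$ is the number of votes for $d$ in a set $H$. We use the plurality rule. Vertices outside $\VV$ forward the poll but do not vote. An unreliable link is modelled by subdividing it with such a vertex.

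Each vertex $v$ is willing to take part independently with probability $p_v$, where $p_x=1$. To compare nearby probabilities, let the $\theta_v$ be independent exponential variables with rates $a_v=-\ln(1-p_v)\in[0,\infty]$. We call $\theta$ a \emph{world}. A vertex is \emph{open at level} $\lambda$ if $\theta_v\le\lambda$, and $\omega_\lambda$ is the set of these vertices. For $W\subseteq V\setminus\{x\}$, let $H_W(\lambda)$ be the set of voters reachable from $x$ in $G[\omega_\lambda]-W$.

The actual poll is level $1$. Level $1+\gamma$ replaces $p_v$ by $1-(1-p_v)^{1+\gamma}\le(1+\gamma)p_v$, and it leaves the probabilities $0$ and $1$ unchanged. By concavity,
\begin{equation}\label{eq:thin}
1-e^{-sa}\ \ge\ (s/t)\,(1-e^{-ta})\qquad\text{for }0<s\le t.
\end{equation}

\begin{probdefinition}[\sc Stochastic Control over Network]
The input consists of $G,\VV,\CC,\tau,x$ and $p$ as above, nonnegative vertex costs $\pi$, a budget $\mathcal B\ge0$, an integer $k\ge1$ and a candidate $c$. Put $\DD=\{c\}$ in the constructive version and $\DD=\CC\setminus\{c\}$ in the destructive version. A set $W\subseteq V\setminus\{x\}$ is \emph{feasible} if $|W|\le k$ and $\pi(W)\le\mathcal B$. The goal is to find a feasible $W$ that maximizes
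\[\Win(W)=\Pr[\text{some candidate in $\DD$ wins uniquely in }H_W(1)].\]
\end{probdefinition}

The problems of~\cite{DDS} are the case $\VV=V$, $p\equiv1$, $k=n$. If the costs are positive integers, one may take $k=\mathcal B$. We define $\Rob_{\eps,\gamma}(W)$ as the probability that some $c'\in\DD$ \emph{wins robustly}, which means that
\begin{equation}\label{eq:rob}
n_{c'}(H_W(1))\ \ge\ n_d(H_W(1+\gamma))+\eps\,|H_W(1+\gamma)|\qquad\text{for all }d\ne c'.
\end{equation}

We write $\poly$ for a polynomial in the input length whose degree is an absolute constant. The letter $f$ denotes a computable function of the parameters, and it may change from line to line. Our algorithms sample real numbers; polynomially many bits of precision suffice.

\subsection{Separators and treewidth}

A $y$--$z$ \emph{separator} is a set of vertices other than $y,z$ that meets every $y$--$z$ path. ``Minimal'' means minimal under inclusion. We use the following bound on important separators.

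\begin{fact}[\cite{Marx,CLL}]\label{fact:imp}
In time $4^k\poly$ one can list at most $4^k$ many $y$--$z$ separators of size at most $k$ with the following property. For every $y$--$z$ separator $W$ of size at most $k$, some listed separator leaves reachable from $y$ every vertex that $W$ does.
\end{fact}

The \emph{torso} of a vertex set $C$ is the graph on $C$ in which two vertices are adjacent if they are joined by a path with no inner vertex in $C$.

\begin{fact}[{\cite[Lemma 2.11]{MOR}}]\label{fact:mor}
In time $f(k)\,\poly$ one can compute a set $C$ that contains all minimal $y$--$z$ separators of size at most $k$ and whose torso has treewidth at most $g(k)$, for a computable function $g$.
\end{fact}

This has two standard consequences. The exact union of these separators can be computed, by Courcelle's theorem on the torso of $C\cup\{y,z\}$. Also, for any $C_0\subseteq C$ one can find a bag of at most $g(k)+1$ vertices whose deletion leaves at most $|C_0|/2$ vertices of $C_0$ in each component of the graph.

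\section{Our Contribution}

Put $\gamma_n=\exp(-(\ln n)^{1/3})$. This tends to zero faster than any power of $1/\ln n$. Our main result assumes nothing about the shape of the undirected network, the probabilities, or the number of candidates.

\begin{theorem}\label{thm:control}
There is a randomized algorithm that takes an instance of either version of {\sc Stochastic Control over Network} on an undirected graph, together with $\eps\in(0,1)$ and $\gamma\in[\gamma_n,1]$. It runs in time $f(k,\eps)\,\poly$ and returns a feasible set $W$. With probability at least $2/3$,
\[\Win(W)\ \ge\ \max_{W^*\text{ feasible}}\Rob_{\eps,\gamma}(W^*)-\eps.\]
\end{theorem}

The margin in~\eqref{eq:rob} is relative to the turnout, which may be far smaller than $n$.

The method also applies to epidemics. In the SIR model of~\cite{Babay}, also known as the undirected independent cascade model, the infected set is distributed as the component of the source when edges are kept independently. After subdividing the edges, this set is $H_W(1)$. The costs determine whether $W$ may contain people, contacts, or both.

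\begin{theorem}\label{thm:contain}
Let $G$ be undirected, $\eps\in(0,1)$ and $\gamma\in[\gamma_n,1]$. For each of the following guarantees, a randomized algorithm running in time $f(k,\eps)\,\poly$ finds, with probability at least $2/3$, a feasible $W$ that satisfies it for all feasible $W^*$:
\begin{enumerate}
\item[(a)] $\E|H_W(1)|\le\E|H_{W^*}(1+\gamma)|+\eps|\VV|$;
\item[(b)] $\Pr[\,|H_W(1)|\le(1+\eps)\ell\,]\ge\Pr[\,|H_{W^*}(1+\gamma)|\le\ell\,]-\eps$, for a given threshold $\ell$.
\end{enumerate}
\end{theorem}

How much does the slack $\gamma$ cost? It matters only at sharp thresholds. If $F$ is nondecreasing with values in $[0,b]$, then
\[\int_0^\infty\big(F((1+\gamma)\lambda)-F(\lambda)\big)\,\frac{d\lambda}{\lambda}\ \le\ \gamma b.\]
Take $F(\lambda)$ to be the minimum of $\E|H_W(\lambda)|$ over feasible $W$, and scale all rates by $\lambda$. Then guarantee~(a) is within $2\eps|\VV|$ of the \emph{true} optimum, except for a set of $\lambda$ of measure at most $\gamma/\eps$ under $d\lambda/\lambda$.

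For polls, take $F(\lambda)=\E\ln|H_W(\lambda)|$. The probability that the turnout grows by more than a factor $1+\eps$ between levels $\lambda$ and $(1+\gamma)\lambda$ then integrates to at most $2\gamma\ln n/\eps$. This is $o(1)$ for $\gamma=\gamma_n$. Without such a jump, every win by $3\eps$ times the turnout is robust. In this case the exceptional levels depend on $W$.

Neither the undirectedness nor the margin can be dropped from Theorem~\ref{thm:control}.

\begin{theorem}\label{thm:hard}
The following tasks are W[1]-hard with parameter $k$, even for two candidates:
\begin{enumerate}
\item[(a)] achieving the guarantee of Theorem~\ref{thm:control} on directed networks, with $\eps=\gamma=1/100$ and $p_v=1$ for all but four voters;
\item[(b)] deciding whether some feasible $W$ has $\Win(W)=1$, on undirected networks with $p\equiv1$.
\end{enumerate}
\end{theorem}

The algorithm has three steps. Section~\ref{sec:sample} replaces the participants by a small sample of them. Section~\ref{sec:dec} arranges the vertices that can matter in one binary tree, whose cuts are all crossed by few disjoint paths in a typical world. Section~\ref{sec:algo} shows that only $n^{o(1)}$ partial attacks can be told apart across such a cut, for fixed parameters, and runs a dynamic program.

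\section{Reduction to a sample of the participants}\label{sec:sample}

Give every voter $r$ independent exponential \emph{keys} of rate $1$, independent of the world. The \emph{sample} of a vertex set is the $r$-tuple whose $i$th entry is the voter in that set with the smallest $i$th key. For a fixed set, its entries are independent uniform voters of the set. An \emph{objective} is a polynomial-time computable function $\varphi$, with values in $[0,1]$, of the keys and a sample. Let $\Phi(W)$ be the expectation of $\varphi$ on the sample of $H_W(1)$. Sections~\ref{sec:dec} and~\ref{sec:algo} prove the following theorem.

\begin{theorem}\label{thm:main}
Let $G$ be undirected, let $\varphi$ be an objective, and let $\xi\in(0,1)$ and $\gamma\in[\gamma_n,1]$. There is a randomized algorithm that returns a feasible set $W$ in time $f(k,r,\xi)\,\poly$, such that every feasible $W^*$ has a subset $W^\circ$ with these properties:
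\begin{enumerate}
\item[(i)] with probability at least $1-\xi$ over the world and keys, the sample of $H_{W^\circ}(1)$ lies in $H_{W^*}(1+\gamma)$;
\item[(ii)] with probability at least $2/3$ over the algorithm, $\Phi(W)\ge\Phi(W^\circ)-\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:control} and~\ref{thm:contain}]
Take $\xi=\eps/5$ and $r=\lceil C/\eps^3\rceil$ for a large constant $C$. Let $W^*$ be optimal for the benchmark in question. Write $H=H_{W^\circ}(1)$ and $H^+=H_{W^*}(1+\gamma)$, and note that $H\supseteq H_{W^*}(1)$. If $|H\setminus H^+|>\eps|H|/4$, the sample of $H$ lies in $H^+$ with probability at most $(1-\eps/4)^r\le1/2$. So (i) implies that, with probability at least $1-2\xi$,
\begin{equation}\label{eq:sandwich}
|H\setminus H^+|\le\eps|H|/4.
\end{equation}

For Theorem~\ref{thm:control}, let $\varphi$ indicate that some candidate in $\DD$ leads all others by at least $\eps r/4$ votes in the sample. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, with probability at least $1-\xi$ all vote shares in a sample are within $\eps/10$ of the true shares, regardless of $|\CC|$. Hence $\Win(W)\ge\Phi(W)-\xi$. If~\eqref{eq:rob} holds for $W^*$ and~\eqref{eq:sandwich} holds, then
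\[n_{c'}(H)-n_d(H)\ \ge\ \eps|H^+|-\eps|H|/4\ \ge\ \eps|H|/2\qquad\text{for all }d\ne c'.\]
Hence $\Phi(W^\circ)\ge\Rob_{\eps,\gamma}(W^*)-3\xi$. Together with (ii), the total loss is $5\xi=\eps$.

For Theorem~\ref{thm:contain}(a), let $\varphi$ indicate that the first sampled voter does not have the smallest first key in all of $\VV$. Then $\Phi(W)=1-\E|H_W(1)|/|\VV|$. By~\eqref{eq:sandwich} and (ii), the loss is at most $(\eps/4+3\xi)|\VV|\le\eps|\VV|$.

For Theorem~\ref{thm:contain}(b), the smallest of $t$ keys is exponential with rate $t$. By Chebyshev's inequality, the reciprocal of the mean of the $r$ smallest keys estimates the turnout within a factor $1\pm\eps/8$, with probability at least $1-\xi$. Let $\varphi$ indicate that this estimate is at most $(1+2\eps/3)\ell$. A correct estimate accepts every turnout up to $(1+\eps/3)\ell$ and rejects every turnout above $(1+\eps)\ell$. Since~\eqref{eq:sandwich} gives $|H|\le(1+\eps/3)|H^+|$, the total loss is again $5\xi$.
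\end{proof}

\section{Decomposing the network}\label{sec:dec}

From now on the parameters are $k,r,\xi$. Put
\[\beta=(k+1)4^{k+1},\qquad \rho=\Big\lceil\frac k\xi\ln(20k)\Big\rceil,\qquad \sigma=\frac{\gamma}{\rho+2},\qquad L=\Big\lceil\frac{f_0\ln n}{\gamma}\Big\rceil,\]
where $f_0$ is a sufficiently large computable function of the parameters.

For disjoint sets $A,B$, let $G_\lambda(A,B)=G[\omega_\lambda\cup A\cup B]$. A set $Z$ \emph{separates $A$ from $B$ at level $\lambda$} if it meets every $A$--$B$ path of this graph. Here $Z$ may meet $A$ and $B$. Let $\kappa_\lambda(A,B)$ be the expected minimum size of such a set. By Menger's theorem, this is the expected maximum number of disjoint $A$--$B$ paths. The expectation is always over a fresh world, even when $A$ and $B$ are random. The paths can be shortened to have no inner vertex in $A\cup B$. So $\kappa_\lambda$ is monotone and subadditive in each of $A$ and $B$.

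\subsection{Relevant vertices}

Let $J$ be a graph and $y$ a vertex of it. A vertex $v$ of a set $F$ is \emph{isolable} if, for some $W\not\ni y$ with $|W|\le k$, it is the only vertex of $F$ reachable from $y$ in $J-W$. For a subgraph $J$ of $G$, let $T(J,y)$ be the set of voters that occur in the sample of the component of $y$ in $J-W$, for some such $W$.

\begin{lemma}\label{lem:leaders}
(a) At most $\beta$ vertices of any set $F$ are isolable.

(b) The set $T(J,y)$ can be computed in time $f\cdot\poly$. If the keys are independent of $(J,y)$, then $\Pr[\,|T(J,y)|>L\,]\le re^{-L/(2r)}$.
\end{lemma}

\begin{proof}
(a) We may assume $y\notin F$. Add a sink $z$ and, for each $v\in F$, a path $v,v',z$ through a new vertex $v'$. If $W$ isolates $v$, then $W\cup\{v'\}$ is a $y$--$z$ separator that leaves $v$ reachable. Apply Fact~\ref{fact:imp} with $k+1$. Some listed separator leaves $v$ reachable, and so it contains $v'$. The listed separators have at most $\beta$ vertices in total.

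(b) Order the voters of $J$ by one key. The $j$th voter can be the corresponding entry of the sample exactly when she is isolable among the first $j$ voters. Fact~\ref{fact:imp} tests this, with a sink adjacent to the first $j-1$ voters. Now reveal the order backwards. Given the later positions, the $j$th voter is uniform among the first $j$, so she is isolable with probability at most $\beta/j$. The number $X$ of isolable positions therefore satisfies
\[\E e^X\le\prod_{j\le n}(1+2\beta/j)\le e^{2\beta(1+\ln n)}\le e^{L/(2r)}.\]
Thus $\Pr[X>L/r]\le e^{-L/(2r)}$. Sum over the $r$ keys.
\end{proof}

Fix a world and keys, and let $T=T(G[\omega_1],x)\setminus\{x\}$. For $t\in T$, let $R_t$ consist of $t$ and of every vertex that lies in a minimal $x$--$t$ separator of size at most $k$ in $G[\omega_1]$, and also in such a separator in $G[\omega_{1+\gamma}]$. The vertices of $R=\bigcup_{t\in T}R_t$ are \emph{relevant}. They are all open at level $1$. These sets can be computed in time $f\cdot\poly$.

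\begin{lemma}\label{lem:rel}
(a) For $S_0\subseteq R_t$ one can find a set $Z$ with $|Z|\le g(k)+2$ such that each component of $G[\omega_{1+\gamma}]-Z$ contains at most half of $S_0$.

(b) For every $Z$, at most $k|Z|^2+2$ components of $G[\omega_1]-Z$ meet $R_t$.

(c) If $W^*$ is feasible and $W^*\cap R\subseteq W^\circ\subseteq W^*$, then the sample of $H_{W^\circ}(1)$ lies in $H_{W^*}(1+\gamma)$.
\end{lemma}

\begin{proof}
(a) Add $t$ to the bag given by Fact~\ref{fact:mor}.

(b) Suppose that a component contains $w\in R_t$ but neither $x$ nor $t$. Take a minimal $x$--$t$ separator $W\ni w$ of size at most $k$ at level $1$, and an open $x$--$t$ path that meets $W$ only in $w$. Around $w$, the path enters the component from some $z\in Z$ and leaves it to another $z'\in Z$. If more than $k$ components were adjacent to both $z$ and $z'$, one of them would avoid $W$. Rerouting the path through it would avoid $W$ altogether, which is impossible. So each pair $z,z'$ accounts for at most $k$ components.

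(c) Suppose that a sampled voter $t$ is not in $H_{W^*}(1+\gamma)$. Then $t\in T\subseteq R$ and $t\notin W^\circ$, so $t\notin W^*$. Thus $W^*$ contains a minimal $x$--$t$ separator $W'$ at level $1+\gamma$. Among the $x$--$t$ paths of $G[\omega_1]-W^\circ$, choose $\Pi$ with $\Pi\cap W'$ minimal, and pick $w\in\Pi\cap W'$. By this choice, the set $W^\circ\cup(W'\setminus\Pi)\cup\{w\}\subseteq W^*$ meets every $x$--$t$ path at level $1$. It meets $\Pi$ only in $w$, so every minimal separator inside it contains $w$. Hence $w\in R_t$. But $w\in W^*\setminus W^\circ$, a contradiction.
\end{proof}

\subsection{From one world to a fresh world}

A separator found in one world need not separate anything in another. We show that its two sides are still poorly connected there.

Let $U,O$ be disjoint sets of vertices that are always open. Suppose that every other vertex $v$ opens independently at level $s_v+\theta_v$, where $s_v\in\{0,1\}$ is fixed. Let $A_\lambda$ be the set reachable from $U$ at level $\lambda$. For a set $A$ with $N[A]\cap O=\emptyset$, a \emph{contact} of $A$ is an open vertex of $N(A)$ that has an open path to $O$ with no other vertex in $N[A]$. Let $h_\lambda(A)$ be the expected number of contacts of $A$ at level $\lambda$, in a fresh world with this law.

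\begin{lemma}\label{lem:hazard}
For $1\le\mu_1<\mu_2\le2$ and $s\ge0$,
\[\Pr\Big[A_{\mu_2}\cap O=\emptyset\ \text{ and }\int_{\mu_1}^{\mu_2}h_\lambda(A_\lambda)\,d\lambda\ge2s\Big]\le e^{-s}.\]
\end{lemma}

\begin{proof}
Kill the process $A_\lambda$ when it meets $O$. Condition on its history up to level $\lambda$, ending in a live state $A$. This says that the vertices of $N(A)$ are still closed. It says nothing about the vertices outside $N[A]$. So $A_\lambda$ is a Markov jump process with finitely many states, in which each $y\in N(A)$ opens at the finite rate $a_y$.

Let $q_\lambda(y)$ be the probability that $y$ is joined to $O$ through open vertices outside $N[A]$. The killing rate is $u_\lambda(A)=\sum_{y\in N(A)}a_yq_\lambda(y)$. In a fresh world, $y$ is open with probability at most $\lambda a_y\le 2a_y$, so $h_\lambda(A)\le2u_\lambda(A)$. The process
\[\mathbf 1[A_\mu\cap O=\emptyset]\cdot\exp\Big(\int_{\mu_1}^{\mu}u_\lambda(A_\lambda)\,d\lambda\Big)\]
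is bounded. It grows at relative rate $u_\mu(A_\mu)$ and drops to zero at the same rate. So it is a martingale with mean at most $1$, and Markov's inequality gives the claim.
\end{proof}

Given disjoint sets $A,B$ and a set $Z$, let $A^+$ consist of $A$ and all vertices reachable from $A\setminus Z$ in $G_1(A,B)-Z$. Define $B^+$ in the same way.

\begin{lemma}\label{lem:grow}
Fix $A,B,Z$, a level $\lambda\in[1+\sigma,2-\sigma]$ and $s\ge0$. Then
\[\Pr\big[Z\text{ separates $A$ from $B$ at level }\lambda+\sigma\ \text{ and }\ \kappa_\lambda(A^+,B^+)>|Z|+4s/\sigma^2\big]\le e^{-s}.\]
\end{lemma}

\begin{proof}
Work in $G-Z$ and condition on $O=B^+\setminus Z$. We may assume that $O$ is disjoint from $U=A\setminus Z$. The vertices of $N(O)$ are closed at level $1$, and those outside $N[O]$ are unconditioned. This is the setting of Lemma~\ref{lem:hazard}, with $s_v=1$ exactly on $N(O)$. It suffices to show that, while the process is alive and $\mu\in[\lambda,\lambda+\sigma]$,
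\begin{equation}\label{eq:contacts}
h_\mu(A_\mu)\ \ge\ (\sigma/2)\big(\kappa_\lambda(A^+,B^+)-|Z|\big).
\end{equation}

In a fresh unconditioned world at level $\lambda$, take a maximum family of disjoint $A^+$--$B^+$ paths with no inner vertex in $A^+\cup B^+$. All but at most $|Z|$ of them avoid $Z$, and these run from $A_\mu$ to $O$. On each of them, let $y$ be the last vertex in $N[A_\mu]$, and let $y'$ be the first vertex of $N(O)$ at or after $y$. Then $y\in N(A_\mu)$, and the subpath from $y$ to $y'$ is open.

Now keep each open vertex of $N(O)$ independently with probability $\sigma/2$. By~\eqref{eq:thin}, the result is stochastically dominated by the conditioned law at level $\mu$. Whenever $y'$ is kept, $y$ is a contact. Different paths give different contacts, which proves~\eqref{eq:contacts}.
\end{proof}

\subsection{The decomposition}

Call a vertex \emph{heavy} if it is relevant with probability at least $\xi/k$. Put $M=L^{11^\rho+3}$.

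\begin{theorem}[Stochastic treewidth reduction]\label{thm:tree}
For undirected $G$, one can compute in time $f\cdot\poly$ a random set $S\subseteq V\setminus\{x\}$ and a rooted binary tree with leaf set $S$ such that:
\begin{enumerate}
\item[(a)] any fixed set of at most $k$ heavy vertices lies in $S$ with probability at least $19/20$;
\item[(b)] with probability at least $19/20$, the leaf set $U$ of every node satisfies $\kappa_{1+2\sigma}(U,S\setminus U)\le M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Draw $\rho$ independent worlds with keys. Let $T^j,R^j_t,R^j$ be the sets defined by world $j$, and put $S=\bigcup_jR^j$. A heavy vertex is missed with probability at most $(1-\xi/k)^\rho\le1/(20k)$, which gives (a). By Lemma~\ref{lem:leaders}, with probability at least $39/40$ all $|T^j|$ are at most $L$. Assume this.

\medskip\noindent\textbf{A family of good pairs.}
Put $\lambda_j=1+\gamma-j\sigma$ and $M_j=L^{11^j}$. Note that $\lambda_\rho=1+2\sigma$. For the analysis we define families $\FF_j$ of pairs of disjoint sets, starting with $\FF_0=\{(\emptyset,\emptyset)\}$. Write $m=M_{j-1}$. Take any $(A,B)\in\FF_{j-1}$ and any sets $Z,A_0,B_0$ with $|Z|\le6m^2$ and $|A_0|,|B_0|\le m^7$. Suppose that $A\cup A_0$ and $B\cup B_0$ are disjoint, and that $Z$ separates them at level $\lambda_{j-1}$ in world $j$. Then put $((A\cup A_0)^+,(B\cup B_0)^+)$, computed in world $j$, into $\FF_j$. Every $\FF_j$ contains $(\emptyset,\emptyset)$ and depends only on the first $j$ worlds.

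We claim that with probability at least $1-2\rho e^{-L}\ge39/40$, for all $j\ge1$:
\begin{enumerate}
\item every pair in $\FF_{j-1}$ can be separated at level $\lambda_{j-1}$ in world $j$ by at most $6M_{j-1}^2$ vertices;
\item $|\FF_j|\le e^{M_j}$, and $\kappa_{\lambda_j}\le M_j$ on every pair in $\FF_j$.
\end{enumerate}
Assume item 2 for $j-1$, which is trivial for $j=1$, and condition on the earlier worlds. By Markov's inequality, a given pair is joined by $2m$ disjoint paths with probability at most $1/2$. The van den Berg--Kesten inequality~\cite{BK} says that increasing events occur disjointly with probability at most the product of their probabilities. So $6m^2$ disjoint paths exist with probability at most $2^{-3m}$, and item 1 fails with probability at most $e^m2^{-3m}\le e^{-L}$.

There are at most $e^m(n+1)^{3m^7}\le e^{m^8}$ choices of $(A,B,Z,A_0,B_0)$. Apply Lemma~\ref{lem:grow} to each of them with $s=2m^8$. Since $6m^2+8m^8/\sigma^2\le m^{11}$, item 2 fails with probability at most $e^{-L}$. This proves the claim, and we assume both items.

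\medskip\noindent\textbf{Splitting a set.}
We build the tree from the root. Let $U\subseteq S$ have at least two vertices. Let $(j,t)$ be the lexicographically first pair for which $S_0=U\cap R^j_t$ is nonempty. If $|S_0|=1$, split $U$ into $S_0$ and the rest. This split has $\kappa_{1+2\sigma}\le1$. Otherwise, start with $(A,B)=(\emptyset,\emptyset)$ and perform rounds $i=j,\dots,\rho$, using world $i$ in round $i$.

In round $j$, let $Z$ be given by Lemma~\ref{lem:rel}(a). In later rounds, let $Z$ be a smallest set separating $A$ from $B$ at level $\lambda_{i-1}$. The \emph{pieces} are the components of $G_{\lambda_{i-1}}(A,B)-Z$ and the single vertices of $Z$. We divide the pieces into two groups. In round $j$, every piece contains at most half of $S_0$, so we can give each group at most two thirds of $S_0$. In later rounds, the second group consists of the pieces that meet $B$. None of these meets $A$.

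Mark every vertex of $Z$, and one vertex in each component of $G[\omega_1]-Z$ that meets $R^i$. By Lemma~\ref{lem:rel}(b), at most $|Z|+L(k|Z|^2+2)\le M_{i-1}^7$ vertices are marked. Let $A_0$ and $B_0$ be the marked vertices of the first and second group. Marked vertices outside $Z$ are already open, so $Z$ separates $A\cup A_0$ from $B\cup B_0$ at level $\lambda_{i-1}$. Replace $(A,B)$ by $((A\cup A_0)^+,(B\cup B_0)^+)$. This pair is in $\FF_i$. Its two sets lie in their respective groups, and together they cover $R^i$.

After the last round, $A\cup B\supseteq R^j\cup\dots\cup R^\rho\supseteq U$. Split $U$ into $U\cap A$ and $U\cap B$. Each part contains at most two thirds of $S_0$, so both are nonempty. The split has $\kappa_{1+2\sigma}\le M_\rho$.

\medskip\noindent\textbf{Depth.}
There are at most $\rho L$ pairs $(j,t)$. Each is used at most $2+\log_{3/2}n$ times along a branch, so the depth is at most $L^3$. For any node with leaf set $U$, the set $S\setminus U$ is the union of the parts split off above it. Monotonicity and subadditivity give $\kappa_{1+2\sigma}(U,S\setminus U)\le L^3M_\rho=M$.
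\end{proof}

\section{Algorithm for sample objectives}\label{sec:algo}

We now prove Theorem~\ref{thm:main}. A cut of our tree has no fixed separator on which a table could be indexed. Instead, we reveal the far side of the cut together with a small random boundary. We then compare partial attacks by their expected effect given this information.

\subsection{Revealing one side of a cut}

\begin{lemma}\label{lem:context}
Let $U,O\subseteq V\setminus\{x\}$ be disjoint with $\kappa_{1+2\sigma}(U,O)\le M$. One can sample in polynomial time a \emph{context}, consisting of a copy $\omega$ of $\omega_1$ and two sets $K,X$, with the following properties. Let $P=(X\cap\omega)\setminus K$, and let $\omega'$ be an independent copy of $\omega_1$.
\begin{enumerate}
\item[(a)] $O\cup\{x\}\cup N[K]\subseteq X$ and $U\cap K=\emptyset$.
\item[(b)] The set $(\omega\cap X)\cup(\omega'\setminus X)$ is distributed as $\omega_1$.
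\item[(c)] If $\chi$ is the maximum number of disjoint $U$--$X$ paths in $G[\omega']$, then $\E[\,|P|+\chi\,]\le20M\ln n/\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In an auxiliary world, let $Y$ be a smallest set separating $U$ from $O$ at level $1+2\sigma$. Let $A_\lambda$ be the set reachable from $U\setminus Y$ in $G_\lambda(U,O)-Y$. Choose $\lambda$ uniformly in $[1+\sigma,1+2\sigma]$, and put $A=A_\lambda$ and $D=N[A]\cup Y$. Then $U\subseteq D$ and $O\cap D\subseteq Y$.

Draw $\omega$ independently. Let $K$ be the set reachable from $O\setminus Y$ in $G[\omega\cup O]-D$, and let $X=N[K]\cup Y\cup\{x\}$. Part (a) is immediate. Given $D$ and $Y$, the event $K=K_0$ depends only on $\omega\cap N[K_0]$. This gives (b).

For (c), count contacts in $G-Y$ with respect to $O\setminus Y$. Let $I$ be the integral of $h_\mu(A_\mu)$ over $\mu\in[1+\sigma,1+2\sigma]$. For each fixed set $Y_0$, Lemma~\ref{lem:hazard} gives
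\[\Pr\big[Y=Y_0\text{ and }I\ge4|Y_0|\ln n+2s\big]\le n^{-2|Y_0|}e^{-s}.\]
These bounds sum to at most $2e^{-s}$. Since $\E|Y|\le M$, we get $\E I\le4M\ln n+4$. So $h=h_\lambda(A)$ satisfies $\E h\le8M\ln n/\sigma$.

Condition on $Y$, $\lambda$ and $A$. A vertex of $P$ outside $Y\cup\{x\}$ is an open neighbour of $K$ in $N(A)$. It is therefore a contact of $A$ in $\omega$. Thus $\E|P|\le|Y|+1+h$.

At least $\chi-|Y|-1$ of the disjoint paths in $G[\omega']$ avoid $Y\cup\{x\}$. They run from $A$ to $N[K]$, and $A\cap N[K]=\emptyset$. On each of them, let $y'$ be the first vertex in $N[K]$, and let $y$ be the last vertex of $N[A]$ at or before $y'$. Then $y'\in N(K)$ and $y\in N(A)$.

Form a set $\widehat\omega$ from $(\omega\cap N[K])\cup(\omega'\setminus N[K])$ by adding each vertex of $\omega'\cap N[K]$ independently with probability $\sigma$. The starting set is distributed as $\omega_1$. Given that set, vertices are added independently with probabilities at most $\sigma p_v$. By~\eqref{eq:thin}, $\widehat\omega$ is stochastically dominated by $\omega_{1+\sigma}$, and hence by $\omega_\lambda$. Whenever $y'$ is added, $y$ is a contact of $A$ in $\widehat\omega$: follow the path to $y'$, and then go through $K$ to $O$. So $\sigma\,\E[\chi-|Y|-1]\le h$.

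Removing the conditioning gives $\E[\,|P|+\chi\,]\le2M+2+2\E h/\sigma\le20M\ln n/\sigma^2$.
\end{proof}

\subsection{Few partial attacks suffice}

We need to count the ways in which $k$ deletions can affect a fixed graph.

\begin{lemma}\label{lem:patterns}
Let $J$ be a graph, let $t\ge1$, and let $W$ range over the sets of at most $k$ vertices.

(a) For a set $T$ of $t$ vertices, the components of $J-W$ partition $T\setminus W$. In time $(2kt)^{O(k)}\poly$ one can list $(2kt)^{O(k)}$ partitions of subsets of $T$ that include all these partitions.

(b) For a family $\NN$ of $t$ vertex sets, record which pairs of members are joined by a path in $J-W$. There are at most $(2k\beta t)^{O(k)}$ different records.
\end{lemma}

\begin{proof}
(a) Take a minimal forest containing $T$ that joins all pairs of $T$ joined in $J$. Its \emph{nodes} are the vertices of $T$ and the vertices of degree at least three. There are at most $2t$ nodes, linked by at most $2t$ paths. If $W$ contains a node, guess it, delete it from $J$ and $T$, and recurse with $k-1$. Otherwise, guess the at most $k$ paths that $W$ meets. The other trees remain whole blocks. The nodes of the trees that are met fall into at most $2k$ groups, each connected in $J-W$, and we guess how these groups merge. The list size obeys $c_k\le2t\,c_{k-1}+(2t+1)^k(2k)^{2k}$ with $c_0=1$.

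(b) For $F,F'\in\NN$, choose a minimal $F_0\subseteq F$ such that, for every $W$, the set $F_0$ is joined to $F'$ whenever $F$ is. By minimality, every vertex of $F_0$ is isolable from a new vertex adjacent to all of $F'$. So $|F_0|\le\beta$ by Lemma~\ref{lem:leaders}(a). Next shrink $F'$ against $F_0$ in the same way. Apply (a) to the at most $2\beta t^2$ vertices obtained from all pairs.
\end{proof}

Put $\eta=\xi/(12k)$. For $W_1,W_1'\subseteq U$, call $W_1'$ a \emph{$\delta$-substitute} for $W_1$ against $O$ if it has the same size, has no larger cost, and satisfies
\[|\Phi(W_1\cup W_2)-\Phi(W_1'\cup W_2)|\le\delta\quad\text{for all $W_2\subseteq O$ with $|W_1|+|W_2|\le k$.}\]

\begin{lemma}\label{lem:rep}
There is a bound $\Lambda=\exp(f\ln^2L)$ with the following property. Let $U,O$ be as in Lemma~\ref{lem:context}, and let $\LL$ be a list of subsets of $U$ of size at most $k$. In time $|\LL|\Lambda^{O(1)}\poly$ one can compute a sublist $\LL'$ of at most $\Lambda$ sets that, with probability at least $1-1/(40n)$, contains a $5\eta$-substitute against $O$ for every member of $\LL$.
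\end{lemma}

\begin{proof}
Draw $L$ independent contexts $(\omega^i,K_i,X_i)$ with sets $P_i$. Give each context its own independent keys. Draw $L$ further independent copies $\widetilde\omega^j$ of $\omega_1$. \emph{Entry} $(i,j)$ is the open set
\[\omega^{ij}=(\omega^i\cap X_i)\cup(\widetilde\omega^j\setminus X_i)\]
with the keys of context $i$. Let $\varphi_{ij}(W)$ be the value of the objective in this entry when $W$ is deleted. Let $Y_{ij}$ be a smallest set meeting all $U$--$X_i$ paths in $G[\widetilde\omega^j]$. Call the entry \emph{thin} if $|P_i|+|Y_{ij}|\le b$, where $b=\lceil20M\ln n/(\sigma^2\eta)\rceil\le L^f$.

By Lemma~\ref{lem:context}, $\E\varphi_{ij}(W)=\Phi(W)$, and an entry is thin with probability at least $1-\eta$. The entries on each cyclic diagonal are independent. Apply Hoeffding's inequality to each diagonal and each $W$. As $f_0$ is large, the following hold with probability at least $1-1/(80n)$:
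\begin{itemize}
\item for every $W$ of size at most $k$, the average of $\varphi_{ij}(W)$ over all entries is within $\eta$ of $\Phi(W)$;
\item at most a $2\eta$ fraction of the entries are not thin.
\end{itemize}
Below we use at most $2L^2n$ sets of the form $T(J,y)$, each with $(J,y)$ independent of the keys. By Lemma~\ref{lem:leaders}, all of them have size at most $L$, with probability at least $1-1/(80n)$. Assume these events. The procedure aborts if it exceeds its size or time bound. From now on we consider only contexts with $|P_i|\le b$, and we let $P^*$ be the union of their sets $P_i$.

\medskip\noindent\textbf{Tests.}
Let $J_i=G[\omega^i\cap X_i]$ and $J_{ij}=G[\omega^{ij}\setminus K_i]$. Since $N[K_i]\subseteq X_i$, the graph $G[\omega^{ij}]$ is the union of $J_i$ and $J_{ij}$. Their common vertex set is $P_i$. Let $T_i$ consist of $P_i\cup\{x\}$ and of all sets $T(J_i,y)$ with $y\in P_i\cup\{x\}$. A \emph{test} for context $i$ is a partition that contains $x$ and is on the list of Lemma~\ref{lem:patterns}(a) for $(J_i,T_i)$. There are at most $L^f$ tests in total.

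For a test $\alpha$, build a graph $\Gamma_{ij\alpha}$ from $J_{ij}$. Delete the vertices of $P_i$ that do not occur in $\alpha$, and add a clique on each block of $\alpha$, with new vertices where needed. For $W_1\subseteq U$, let $\varphi_{ij}(W_1,\alpha)$ be the objective on the sample of the component of $x$ in $\Gamma_{ij\alpha}-W_1$. The \emph{profile} of $W_1$ is the vector
\[\psi_{W_1}(i,\alpha)=\frac1L\sum_{j:\ (i,j)\text{ thin}}\varphi_{ij}(W_1,\alpha).\]
Call two sets \emph{similar} if they have the same size, the same intersection with $P^*$, and profiles within $\eta$ in every coordinate. Scan $\LL$ in order of increasing cost. Put a set into $\LL'$ unless a similar set is already there.

\medskip\noindent\textbf{Similar sets are interchangeable.}
Let $W=W_1\cup W_2$ with $W_2\subseteq O$ and $|W|\le k$. Let $\alpha_i$ be the partition of $T_i\setminus W$ given by $J_i-W$. Since $O\subseteq X_i$, the set $W_2$ meets $J_{ij}$ only in $P_i$. So $\Gamma_{ij\alpha_i}-W_1$ and $G[\omega^{ij}]-W$ connect the same pairs of vertices of $V(J_{ij})\cup T_i$.

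Consider the sample of the component of $x$ in $G[\omega^{ij}]-W$. A sampled voter in $J_i$ also belongs to the sample of her component in $J_i-W$. That component meets $P_i\cup\{x\}$, so she is in $T_i$. Hence the two graphs give the same sample, and $\varphi_{ij}(W)=\varphi_{ij}(W_1,\alpha_i)$.

Since $U\cap K_i=\emptyset$, the test $\alpha_i$ depends on $W_1$ only through $W_1\cap P^*$. Replacing $W_1$ by a similar set therefore changes the average of $\varphi_{ij}(W)$ by at most $\eta$ on account of the thin entries, and by at most $2\eta$ on account of the others. So it changes $\Phi$ by at most $5\eta$.

\medskip\noindent\textbf{One column has few behaviours.}
Fix $j$, and let $i$ range over the contexts with $(i,j)$ thin. Let $Y_j=\bigcup_i(P_i\cup Y_{ij})$, so that $|Y_j|\le Lb$. Let $I_j$ be the union of the components of $G[\widetilde\omega^j]-Y_j$ that meet $U$. By the choice of $Y_{ij}$, the set $I_j$ is disjoint from every $X_i$. Consequently, in each graph $\Gamma_{ij\alpha}$:
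\begin{itemize}
\item $I_j$ induces the graph $G[I_j]$ and does not contain $x$;
\item every edge leaving $I_j$ is an edge of $G$ and ends in $Y_j$;
\item every vertex of $U$ that is present lies in $I_j\cup Y_j$.
\end{itemize}

Let $\NN_j$ contain the set $N(\{y\})\cap I_j$ for each $y\in Y_j$. Let it also contain $\{t\}$ for each $t\in I_j$ that lies in $T(G[I_j\cup\{y\}],y)$, for some $y\in Y_j$ and the keys of some context. Then $|\NN_j|\le L^f$. The \emph{signature} of $W_1$ in column $j$ consists of $W_1\cap Y_j$ and the record of $\NN_j$ in $G[I_j]-W_1$. By Lemma~\ref{lem:patterns}(b), there are at most $L^f$ signatures.

The signature determines $\varphi_{ij}(W_1,\alpha)$ for all these $i$ and all $\alpha$. Indeed, it determines the deletions outside $I_j$ and all connections through $I_j$. So it determines the part of the component of $x$ outside $I_j$. A sampled voter inside $I_j$ is reached through $I_j$ from some $y\in Y_j$ in that part. She then belongs to the sample of the component of $y$ in $G[I_j\cup\{y\}]-W_1$, so she is one of the singletons of $\NN_j$. The signature tells which singletons are reached, and hence it determines the sample.

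\medskip\noindent\textbf{Few sets are kept.}
Consider the members of $\LL'$ with a given size and a given intersection with $P^*$. Any two of their profiles differ by more than $\eta$ in some coordinate. Choose $\nu=\lceil f\ln L\rceil$ columns independently and uniformly. Estimate each profile by averaging over these columns, where entries that are not thin count as $0$.

There are at most $L^f$ coordinates. By Hoeffding's inequality, a given profile is estimated within $\eta/2$ in all of them with probability at least $1/2$. So some choice of columns achieves this for at least half of the sets. These sets have distinct estimates, and hence distinct tuples of signatures in the chosen columns. There are at most $L^{f\nu}$ such tuples. Therefore
\[|\LL'|\le(k+1)(Lb+1)^k\cdot2L^{f\nu}\le\exp(f\ln^2L).\]
A profile is computed in time $L^f\poly$, which gives the time bound.
\end{proof}

\subsection{The dynamic program}

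\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W^\circ$ be the set of heavy vertices of $W^*$. With probability at least $1-\xi$, no vertex of $W^*\setminus W^\circ$ is relevant. So (i) follows from Lemma~\ref{lem:rel}(c).

Compute the tree of Theorem~\ref{thm:tree}, and attach a list to each node, from the leaves up. A leaf $v$ gets the list $\{\{v\}\}$. If the children of a node have lists $\LL_1,\LL_2$, reduce them to $\LL_1',\LL_2'$ by Lemma~\ref{lem:rep}, each against the rest of $S$. The node gets the list
\[\LL_1\ \cup\ \LL_2\ \cup\ \{W_1\cup W_2:\ W_1\in\LL_1',\ W_2\in\LL_2',\ |W_1|+|W_2|\le k\}.\]
The unreduced lists are passed up as well. Thus an attack incurs error only at the nodes where it splits.

We claim that, at a node with leaf set $U$, every nonempty $W\subseteq U$ with $|W|\le k$ has a $10\eta(|W|-1)$-substitute against $S\setminus U$ in the list. This is clear at a leaf. It follows by induction when $W$ lies below one child. Otherwise, $W$ has nonempty parts $W_1,W_2$ below the two children. Replace $W_1$ by its substitute in $\LL_1$, and that one by its substitute in $\LL_1'$. Then do the same for $W_2$. At each replacement, the rest of the attack lies in $S$ and outside the child concerned. The total error is at most
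\[10\eta(|W_1|-1)+10\eta(|W_2|-1)+10\eta=10\eta(|W|-1).\]

Add $\emptyset$ to the list of the root. Estimate $\Phi$ within $\eta$ on all its members from $L$ simulations, which fails with probability at most $1/20$. Return the feasible member with the best estimate. If $W^\circ\subseteq S$, the loss against $\Phi(W^\circ)$ is at most $10k\eta+2\eta\le\xi$. Lemma~\ref{lem:rep} is used at most $2n$ times, so the total failure probability is at most $4/20$. This proves (ii). If a step aborts, we return $\emptyset$.

Every list has at most $2n\Lambda^2$ members, so the running time is $f\cdot\Lambda^{O(1)}\poly$. Since $\gamma\ge\gamma_n$, we have $\ln^2L\le f\cdot(\ln n)^{2/3}$. Finally, $a(\ln n)^{2/3}\le a^3+\ln n$ for all $a\ge0$. Hence $\Lambda^{O(1)}\le f\cdot n$.
\end{proof}

\section{Hardness results}

On a directed network the poll travels only along arcs. All other definitions are unchanged. The idea of the first reduction is to let four uncertain voters choose which terminal pair of a multicut instance is checked.

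\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
In {\sc Directed Multicut} we are given a digraph with terminal pairs $(s_i,t_i)$. We ask whether deleting at most $k$ nonterminal vertices destroys all $s_i$--$t_i$ paths for every $i$. This is W[1]-hard with parameter $k$, already for four pairs~\cite{PW}.

\medskip\noindent\textbf{The reduction.}
Add vertices $u_1,\dots,u_4$ and $w_1,\dots,w_4$, and let $q$ be the resulting number of vertices. Add the initiator $x$. Add the arcs $(x,u_i)$, $(u_i,s_i)$ and $(t_i,w_i)$ for all $i$, and $(u_i,w_j)$ for all $i\ne j$. Give $x$ another $70q$ new out-neighbours, who together with $x$ vote for $c$. Give each $w_i$ its own $20q$ new out-neighbours. All vertices that do not vote for $c$ vote for $d$. The original nonterminals cost $1$, all other vertices cost $k+1$, and the budget is $k$. Each $u_i$ has probability $1/2$, and all other probabilities are $1$.

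\medskip\noindent\textbf{Correctness of the reduction.}
Candidate $c$ always gets $70q+1$ votes. If all four $w_i$ are reached, $d$ gets at least $80q$ votes and wins. Otherwise $d$ gets at most $61q$ votes, and $c$ leads by more than $1/100$ of the turnout.

If no $u_i$ is open, then no $w_i$ is reached. If at least two are open, all four are reached. If exactly $u_i$ is open, all four are reached precisely when an $s_i$--$t_i$ path survives. So a feasible set that separates $j$ pairs has $\Win=(1+j)/16$.

Under a multicut, $c$ wins robustly whenever at most one $u_i$ is open at level $1+\gamma$. This has probability at least $5/16-2\gamma$. So if a multicut exists, a set satisfying the guarantee has $\Win\ge5/16-3/100>1/4$. Such a set is itself a multicut.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
We adapt the standard reduction from {\sc Clique} for vertex cuts~\cite{Marx,FGK}. Let $J$ be a graph with at least $k$ vertices and $\binom k2$ edges. For each vertex of $J$, create a voter of cost $1$ adjacent to $x$. For each edge, create a voter adjacent to the voters of its two ends. All these voters support $d$. Let $x$ support $c$, and attach further supporters of $c$ to $x$ until $c$ has $|V(J)|+|E(J)|-k-\binom k2+1$ votes. All unspecified costs are $k+1$, and the budget is $k$. Deleting a feasible set $W$ takes $|W|+|E(J[W])|$ votes from $d$ and none from $c$. So $c$ wins uniquely exactly when $W$ is a clique of size $k$.
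\end{proof}

\section{Conclusion and Open Questions}

On undirected networks, large treewidth, many candidates and independent random turnout do not prevent a controller with few bribes from nearly matching the best robust attack in fixed-parameter time. On directed networks, four uncertain voters already make this task W[1]-hard.

We do not know whether Theorems~\ref{thm:control} and~\ref{thm:contain} hold with $\gamma=0$. Our proof uses the slack in Lemmas~\ref{lem:grow} and~\ref{lem:context}, and it does not cover attacks that rely on part of the network being exactly at a percolation threshold. The function $f$ is also very large, so the algorithm is not practical. Is time $2^{\mathrm{poly}(k/\eps)}\poly$ possible? Finally, can the guarantee be recovered on directed networks if the algorithm may bribe more voters than the optimum does?

\end{document}
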